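# Restarted Quantum Hamiltonian Descent Is Action-Optimal for High-Dimensional Convex Optimization with a Phase Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Hamiltonian Descent (QHD) uses an objective function as a potential energy. Since its clock can be rescaled at will, its convergence rate does not say whether another quantum dynamics would use the same potential better. We settle this question for the *action*: the time integral of the expected potential energy, measured from a level $\varepsilon$ below the minimum, where $\varepsilon$ is the target accuracy. In polynomially large dimension $d$, every quantum algorithm that accesses the objective through its phase needs action $\Omega(dGR/\varepsilon)$ on Lipschitz convex functions, $\Omega(dR\sqrt{L/\varepsilon})$ on smooth convex functions, and, at high accuracy, $\Omega(d\sqrt\kappa\log(1/\varepsilon))$ on smooth strongly convex functions. QHD with logarithmically many restarts attains all three bounds up to constant factors. Its integrated coupling strength is also optimal when convexity is assumed only on a basin of depth $O(\varepsilon)$. For Lipschitz convex functions on the unit ball and $d\ge\varepsilon^{-5}$, we obtain a lower bound of $\Omega(d/\varepsilon^{3/2})$ phase or probability queries. The proofs rest on a light cone for the angular momentum that an algorithm exchanges with its oracle.

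---

Nesterov's method is the reference point of classical convex optimization because of a lower bound: in high dimension, no first-order method beats it by more than a constant factor [1, 2]. Leng, Hickman, Li and Wu [3] quantized the continuous-time model of accelerated descent [4] and obtained QHD,
$$\hat H(t)=e^{\varphi_t}\left(-\tfrac12\nabla^2\right)+e^{\chi_t}f(x).$$
They proposed it as the quantum counterpart of gradient descent. Such a role calls for a lower bound of the same kind. A different kinetic term, extra registers, or measurement and feedback might all improve on QHD.

The rates in [3] cannot decide this, since time dilation makes them arbitrarily fast. Lower bounds for exact oracles [5, 6, 7] do not decide it either. An exact query yields a whole gradient at unit price, whereas a particle in a potential must accumulate the corresponding phase over time. That price is understood for a single gradient [8]. For a whole optimization run, the closest result we know is a conditional bound on simulating QHD itself [9].

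We prove unconditional lower bounds that hold for every way of using the potential, and we show that restarted QHD meets them.

## Two costs that survive time dilation

Consider a Hamiltonian $H_0(t)+b(t)f(x)$, where $H_0$ is arbitrary but independent of $f$. With $\hbar=1$ and $f^*=\min f$, define the **total coupling** and the **action** by
$$\mathcal C=\int\langle|b|\rangle_t\,dt,\qquad \mathcal S=\int\big\langle |b|\,(f-f^*+\varepsilon)\big\rangle_t\,dt .$$
Neither changes when time is reparametrized. The total coupling is the usual cost of a Hamiltonian oracle [10], and $T$ calls to the phase oracle $e^{if}$ have $\mathcal C\le T$. The action is an energy–time product, so it charges more for visiting points where the objective is large.

Operations independent of $f$ are free. The model therefore covers QHD with any schedule, kinetic term or grid. It also covers adiabatic optimization with any encoding, and Jordan's gradient estimation [11] inside any classical loop. It does not cover direct couplings to $\nabla f$.

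## Optimality of QHD

Let $R$ bound the distance from the starting point to a minimizer, and let $\Delta$ bound the initial error. Theorem 1 determines the least action needed to reach error $\varepsilon$. It is $\Theta(dN)$, with $N$ as in the table, once $N$ (in the last row, $\kappa$) exceeds an absolute constant.

| Convex class | $N$ | Range of the lower bound |
|---|---|---|
| $G$-Lipschitz | $GR/\varepsilon$ | $d\ge N^4$ |
| $L$-smooth | $R\sqrt{L/\varepsilon}$ | $d\ge N^4$ |
| smooth, condition number $\kappa$ | $\sqrt\kappa\,\log(\Delta/\varepsilon)$ | $\Delta/\varepsilon\ge\kappa^2$ and $d\ge(\Delta/\varepsilon)^4$ |

In the last two rows, $N$ is the iteration count of Nesterov's method. Each classical iteration thus costs of order $d\hbar$ of action, and coherence between iterations cannot reduce this price.

Theorem 2 treats the total coupling. Restarted QHD has $\mathcal C=O(dN/\varepsilon)$ in the first two rows, even for quasiconvex objectives that are convex only on a sufficiently deep basin containing the starting point. When that basin has depth $O(\varepsilon)$, no algorithm does better. For functions that are convex on the whole unit ball, we prove the weaker bound $\Omega(d/\varepsilon^{3/2})$ (Corollary 1). This already excludes the rate $d/\varepsilon$. It also shows that a bound $\tilde O(d^a/\varepsilon)$ for noisy convex optimization, of the kind obtained in [12], must have $a\ge 11/10$.

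## A light cone for angular momentum

Our hard objectives hide orthonormal directions $v_1,\dots,v_k$. The dependence of the algorithm's state on $v_j$ is measured by an angular momentum, the generator that rotates $v_j$. Two facts drive the proof.

First, an uncertainty principle says that a query can have correlation $\rho$ with $v_j$, beyond chance level, only if this angular momentum is of order $\rho d$. Second, the torque that the objective exerts on $v_j$ is at most a constant times the potential energy times the query's correlation with $v_j$ and its neighbors.

Knowledge of the hidden directions therefore spreads along the chain at a speed of $O(1/d)$ links per unit of action, much as in a Lieb–Robinson bound [13]. We locate the front by the logarithm of a weighted Laplacian on the space of frames. This choice also controls algorithms that spend a very large action on branches of small amplitude.

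## Conclusions

In high dimension, quantizing damped Hamiltonian motion and restarting it gives an algorithm of least action for the three standard convex classes, up to constants. Two questions remain open. For Lipschitz convex functions with an unrestricted initial error, our bounds on the total coupling leave a gap between $d/\varepsilon^{3/2}$ and $d/\varepsilon^2$. We also do not know the least action in dimensions below those in the table.

---

# Supplementary Materials

## A. Model and results

### A.1 Oracle algorithms

An algorithm acts on a Hilbert space $L^2(Z)$, in which each configuration $z$ specifies a point $x(z)\in\mathbb R^d$. The space $Z$ may be discrete or continuous, and it includes all work registers.

The initial state is independent of $f$. The algorithm alternates finitely many $f$-independent unitaries with queries
$$\psi(z)\mapsto e^{-ib_m(z)f(x(z))}\psi(z),$$
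where each $b_m$ is a bounded real function. Finally it measures $z$ and outputs $x(z)$. Intermediate measurements and random choices are included by deferring them. The costs are
$$\mathcal C=\sum_m\langle|b_m|\rangle,\qquad \mathcal S=\sum_m\big\langle|b_m|(f-f^*+\varepsilon)\big\rangle,$$
with each expectation taken in the state on which that query acts.

An algorithm *solves* a class if, for every $f$ in the class, its output satisfies $f-f^*\le\varepsilon$ with probability at least $2/3$. Costs are worst-case over the class. Hamiltonian evolutions enter through product formulas; Remark 1 treats them directly.

### A.2 Function classes and theorems

In the *Lipschitz case*, $f:\mathbb R^d\to\mathbb R$ is $G$-Lipschitz and $N=GR/\varepsilon$. In the *smooth case*, $\nabla f$ is $L$-Lipschitz and $N=R\sqrt{L/\varepsilon}$. In both cases $f$ has a global minimizer $x^*$ with $|x^*|\le R$.

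In the *strongly convex case*, $\nabla f$ is $L$-Lipschitz, $f$ is $(L/\kappa)$-strongly convex, $f(0)-f^*\le\Delta$, and $N=\sqrt\kappa\log(\Delta/\varepsilon)$ with $\Delta\ge2\varepsilon$.

The algorithm knows these parameters. Throughout, $N$ and $\kappa$ exceed a sufficiently large absolute constant, and all implied constants are absolute.

**Theorem 1 (Least action).** *In each of the three cases, restarted QHD solves the class of convex functions with $\mathcal S=O(dN)$. Every algorithm that solves the class has $\mathcal S=\Omega(dN)$, provided that $d\ge N^4$ in the first two cases, and that $\Delta/\varepsilon\ge\kappa^2$ and $d\ge(\Delta/\varepsilon)^4$ in the third.*

**Definition 1.** A function $f$ is *$\Delta$-basin-convex* if it is quasiconvex, satisfies $f(0)-f^*\le\Delta$, and is convex on $U=\{f-f^*<100\Delta\}$.

**Theorem 2 (Total coupling).** *Consider $\Delta$-basin-convex functions in the Lipschitz or the smooth case, with $\Delta$ known.*

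1. *For every $\Delta$, restarted QHD solves this class with $\mathcal C=O(dN/\varepsilon)$.*
2. *If $\Delta=15\varepsilon$ and $d\ge N^4$, every algorithm that solves it has $\mathcal C=\Omega(dN/\varepsilon)$.*
3. *In the Lipschitz case, if $15\varepsilon\le\Delta\le GR$ and $d\ge N^4\Delta/\varepsilon$, every algorithm that solves it has $\mathcal C=\Omega(dN/\sqrt{\varepsilon\Delta})$.*

**Corollary 1.** *Let $\varepsilon$ be sufficiently small and $d\ge\varepsilon^{-5}$. Minimizing a convex $1$-Lipschitz function on the unit ball to error $\varepsilon$, with queries in that ball, requires $\Omega(d/\varepsilon^{3/2})$ calls to the phase oracle $e^{if}$. Controlled, inverse and fractional calls are allowed. The same bound holds for the probability oracle that rotates a qubit by $\arcsin\sqrt{p(x)}$, where $p=\frac12+\frac14(f-f(0))$.*

**Connections to earlier work.** With exact queries, the known lower bounds include $\Omega((GR/\varepsilon)^2)$ in high dimension [5], nearly linear bounds in $d$ at high accuracy [6, 7], and $\Omega(\min\{\sqrt\kappa,d\})$ [7]. None has the product form $dN$. Chakrabarti et al. [9] simulate QHD with $\tilde O(d^{3/2}(GR/\varepsilon)^2)$ evaluation queries. They show that QHD needs $\tilde\Omega(d/\varepsilon^2)$ under a no-fast-forwarding assumption.

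Our upper bounds are a short variation on the Lyapunov arguments of [3, 4, 9, 20]. The main contribution is the lower bounds. They use the adversary framework [14], in a form that bounds expected cost as in [15]. The instances adapt the chains of Nemirovski [16] and Nesterov [2], the wall of Bubeck et al. [17], and the dead zones of [18]. Hiding information inside a narrow tube also appears in classical bandit lower bounds [19].

## B. The cost of restarted QHD

We first treat the Lipschitz and smooth cases, with $\omega(r)=Gr$ and $\omega(r)=Lr^2$ respectively. In both,
$$f(x+y)-f^*\le2(f(x)-f^*)+\omega(|y|).\tag{B.1}$$
For smooth $f$, this follows from $f(x+y)+f(x-y)\le 2f(x)+L|y|^2$.

Let $\Pi$ be the projection onto the ball of radius $R$, and put
$$V(x)=f(x)-f^*+\omega(|x-\Pi x|).$$
The last term is independent of $f$, and $f^*$ contributes only a global phase. By (B.1), $f(\Pi x)-f^*\le2V(x)$.

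A quasiconvex function is nondecreasing along rays from $x^*$, and the penalty is convex and vanishes at $x^*$. Hence, almost everywhere,
$$(x-x^*)\cdot\nabla V\ge V\mathbf 1_U,\tag{B.2}$$
where we take $U=\mathbb R^d$ if $f$ is convex.

**One run at level $\eta\le\omega(R)$, from a point $x_0$ with $|x_0|\le R$.**

1. Define $\delta\le R$ by $\omega(\delta)=\eta$. Set $\gamma=\sqrt\eta/R$ and $h(t)=(\delta\sqrt\eta/d)\,e^{-\gamma t}$.
2. Prepare the real Gaussian state with position density $\mathcal N(x_0,\delta^2I/d)$.
3. Evolve under $\hat H(t)=h(t)(-\frac12\nabla^2)+V/h(t)$ up to a time drawn uniformly from $[0,28/\gamma]$.
4. Measure $x$ and return $\Pi x$.

*Restarted QHD* begins at the origin and performs runs at the levels $\eta_i=2^{-i}\eta_0$, as long as $\eta_i>\varepsilon/10$. Each run starts at the output of the previous one. We take $\eta_0=\omega(R)$ for convex functions and $\eta_0=\min\{\Delta,\omega(R)\}$ for basin-convex ones.

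*Proof of the upper bounds in Theorems 1 and 2.* Let $\hat p=-i\nabla$ and $\hat J=h(t)\hat p+\gamma(x-x^*)$. The Heisenberg equations give $\dot x=h\hat p$ and $\dot J=-\nabla V$. So $\mathcal W=\langle V\rangle+\frac12\langle|\hat J|^2\rangle$ satisfies
$$\dot{\mathcal W}=-\gamma\langle(x-x^*)\cdot\nabla V\rangle\le-\gamma\langle V\mathbf 1_U\rangle .$$
Consequently
$$\langle V\rangle_t\le\mathcal W(0)\ \text{ for all }t,\qquad \mathbb E[V(x)\mathbf 1_U(x)]\le\mathcal W(0)/28,\tag{B.3}$$
where $x$ is the measured point.

The initial state is real and has $\langle|\hat p|^2\rangle=d^2/(4\delta^2)$. With $e_0=f(x_0)-f^*$, (B.1) gives
$$\mathcal W(0)\le2e_0+2\eta+\tfrac12\big(\eta/4+\gamma^2(4R^2+\delta^2)\big)\le 2e_0+\tfrac{37}{8}\eta .$$

Let $A_i$ be the event that all points measured before run $i$ lie in $U$, and let $x_i$ be the starting point of run $i$. We claim that $\mathbb E[(f(x_i)-f^*)\mathbf 1_{A_i}]\le\eta_i$. This holds for $i=0$. If it holds for $i$, then $\mathbb E[\mathcal W(0)\mathbf 1_{A_i}]<7\eta_i$, and (B.3) bounds the next expectation by $2\cdot7\eta_i/28=\eta_{i+1}$.

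By Markov's inequality, the probability of ever measuring a point outside $U$ is at most $\sum_i7\eta_i/(100\Delta)\le0.14$. The probability of staying in $U$ and ending with error above $\varepsilon$ is at most $0.1$. So the algorithm succeeds with probability above $2/3$.

Run $i$ has total coupling at most
$$\mathcal C_i=\frac{e^{28}}{\gamma h(0)}=\frac{e^{28}dR}{\delta_i\eta_i}.$$
For convex $f$, its action is at most $(7\eta_i+\varepsilon)\mathcal C_i=O(dR/\delta_i)$. Both sequences grow geometrically, and $R/\delta_i=O(N)$ in the last run. This gives $\mathcal C=O(dN/\varepsilon)$ and $\mathcal S=O(dN)$.

In the strongly convex case, omit the penalty and the projection, and use $\eta_0=\Delta$, $\delta^2=\eta/L$ and $\gamma^2=L/\kappa$. Since $\gamma^2|x_0-x^*|^2\le2e_0$, we get $\mathcal W(0)\le3e_0+2\eta$, and the same induction applies. Each of the $O(\log(\Delta/\varepsilon))$ runs has action $O(d\sqrt\kappa)$.

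It remains to justify the operator calculation. Convolve $V$ with a symmetric mollifier. As the mollifier shrinks, the potential changes by a uniform $o(1)$, and (B.2) holds with its right side mollified and a uniform $o(1)$ error. The new potential has bounded derivatives of all orders at least two, so its evolution preserves the Schwartz space [21]. The calculation is valid there, and (B.3) passes to the limit by Duhamel's formula and Fatou's lemma.

The same comparison shows that the product formula converges in $L^2$, uniformly over the class. Its steps add multiples of $\hat p$ to $x$ and of $\nabla V$ to $\hat p$. By Grönwall's inequality, $\langle|x|^2\rangle$ in the Lipschitz case and $\langle|x|^4\rangle$ in the smooth cases stay bounded as the step size shrinks. The expectations used above therefore converge too, and a sufficiently fine product formula has the stated guarantees. ∎

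## C. A light cone for oracle algorithms

**Notations.** Let $\mathcal V$ be the space of orthonormal frames $v=(v_1,\dots,v_k)$ in $\mathbb R^d$, with its uniform probability measure. Given the other vectors, $v_j$ is uniform on a sphere $S^n$ with $n=d-k$. We write $D_j$ for the gradient on this sphere. For $x\in\mathbb R^d$ and a threshold $0<\vartheta\le1/4$, set
$$y_j=v_j\cdot x,\qquad x_\perp=x-\sum_jy_jv_j,\qquad r=|x_\perp|,$$
$$t_j=|y_j|/r,\qquad T_j=t_j\mathbf 1\{t_j\ge\vartheta\}.$$
For $x\ne0$, the event $r=0$ has measure zero. For $x=0$ we set $t_j=0$. Fix a constant $\tau\in[1,2^{k/4}]$, put $T_0=\tau$ and $T_{k+1}=0$, and define
$$\widetilde T_j=T_{j-1}+T_j+T_{j+1}.$$

### C.1 The general lower bound

**Theorem 3.** *Let $k\ge16$, $\beta\ge1$, $d\ge256\beta$ and $d\vartheta^2\ge32k$. Suppose that for each $x$, the real functions $F_v(x)$ and $w_v(x)>0$ are $C^1$ in $v$ and satisfy, almost everywhere,*
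$$|D_jF|\le\beta w\widetilde T_j,\qquad |D_jw|\le\beta w\widetilde T_j\qquad(1\le j\le k).\tag{C.1}$$
*Suppose that an algorithm queries $F_v$ and, for uniformly random $v$, outputs a point with $t_k\ge1/4$ with probability at least $2/3$. Then*
$$\mathbb E_v\sum_m\langle|b_m|\,w_v\rangle\ge\frac{kd}{13000\,\beta}.$$

*Proof.* Let $K\ge0$ be the self-adjoint operator on $L^2(\mathcal V)$ associated with the closure of the form
$$\mathcal E(a,a)=\sum_{j=1}^k4^j\|D_ja\|^2 .$$
Define the bounded operator
$$\Gamma=\int_{s_0}^{s_1}(1-e^{-sK})\,\frac{ds}{s},\qquad s_0=\frac{2^{-k}}{d^2},\quad s_1=\frac1{\tau^2d^2}.$$
Regard the algorithm's states $(\psi_v)_v$ as one unit vector $\psi\in L^2(\mathcal V\times Z)$, and put $\Phi=\langle\psi,\Gamma\psi\rangle$. Initially $\psi$ is independent of $v$, so $\Phi=0$. The $f$-independent unitaries do not change $\Phi$.

Consider a query, and fix $z$. The function $a(v)=\psi_v(z)$ moves along the path $e^{-i\theta b_m(z)F}a$, $0\le\theta\le1$, which preserves $|a|$. Proposition 1 below bounds the derivative of $\langle a,\Gamma a\rangle$ on this path. Integrating over $\theta$ and $z$ shows that the query changes $\Phi$ by at most
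$$\frac{1100\beta}{d}\,\mathbb E_v\langle|b_m|w_v\rangle .\tag{C.2}$$

Now let $\psi$ be the final state, and let $E$ be the projector onto $\{t_k\ge1/4\}$. Then $\|E\psi\|^2\ge2/3$. Put $\psi_s=e^{-sK}\psi$. The spectral theorem gives $4^k\|D_k\psi_s\|^2\le1/s$. For $s\ge s_0$, Lemma 1 yields
$$\|E\psi_s\|\le4\|T_k\psi_s\|\le\frac{32\cdot2^{-k}}{d\sqrt s}+4\cdot2^{-k}\le\frac14 .$$
Therefore
$$\langle\psi,(1-e^{-sK})\psi\rangle\ge\|\psi-\psi_s\|^2\ge\big(\sqrt{2/3}-1/4\big)^2\ge\tfrac14 .$$
It follows that $\Phi\ge\frac14\ln(s_1/s_0)\ge k\ln2/8$. Comparing with (C.2) completes the proof. ∎

**Remark 1.** The proof also applies directly to an evolution under $H_0(t)+b(t)F_v$ that satisfies Duhamel's formula with $\|b(t)F_v\psi_v(t)\|$ bounded in $t$ and $v$. In the interaction picture, $\dot\Phi=\langle\psi,i[bF,\Gamma]\psi\rangle$, and the sum over queries becomes an integral.

### C.2 An uncertainty principle on the sphere

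The rest of this section assumes the hypotheses of Theorem 3 and fixes $x$.

**Lemma 1.** *For $1\le j\le k$ and $a$ in the form domain of $K$,*
$$\|T_ja\|\le\frac8d\|D_ja\|+2^{-k}\|a\| .$$

*Proof.* By density we may take $a$ smooth. Condition on the vectors other than $v_j$, and assume $x\ne0$. Then $t_j=|\tan\theta|$, where $\theta$ is the latitude of $v_j$ on $S^n$ relative to the projection of $x$.

The measure has density proportional to $\cos^{n-1}\theta$, so the vector field $\tan\theta\,\partial_\theta$ has divergence $1-(n-2)\tan^2\theta$. Integrate this against $|u|^2$ for a smooth function $u$. Since $n>2$, the poles contribute nothing, and
$$(n-2)\|t_ju\|^2\le\|u\|^2+2\|t_ju\|\,\|D_ju\| .$$
If $u$ has mean zero, the Poincaré inequality gives $\|u\|\le\|D_ju\|/\sqrt n$. Solving the quadratic inequality yields
$$\|t_ju\|\le\frac3{n-2}\|D_ju\|\le\frac8d\|D_ju\| .$$

For constant functions, use $\mathbb E\,t_j^4=3/((n-2)(n-4))$ and the spherical cap bound $\Pr[t_j\ge\vartheta]\le2e^{-n\vartheta^2/4}$. By Cauchy–Schwarz and $n\ge d/2$,
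$$\|T_j\|_{L^2}\le e^{-n\vartheta^2/16}\le2^{-k}.$$
Split $a$ into its mean and a mean-zero part, apply the two bounds, and integrate over the other vectors. ∎

### C.3 The effect of one query

Write $\|a\|_w=\|\sqrt w\,a\|$.

**Proposition 1.** *For every $a\in L^2(\mathcal V)$,*
$$|\langle a,[\Gamma,F]a\rangle|\le\frac{1100\beta}{d}\,\|a\|_w^2 .$$

*Proof.* For $a$ in the form domain, define
$$e(a)^2=\sum_{j=1}^k4^j\|D_ja\|_w^2,\qquad m(a)^2=\sum_{j=1}^k4^j\|\widetilde T_ja\|_w^2 .$$

*Step 1: correlations are bounded by angular momenta.* Let $\ell^2=\sum_{j=1}^k4^j\|T_ja\|_w^2$, which is finite by Lemma 1. Shifting indices gives
$$m\le4\ell+2\tau\|a\|_w .$$
By (C.1), $\|D_j(\sqrt w\,a)\|\le\|D_ja\|_w+\frac\beta2\|\widetilde T_ja\|_w$. Applying Lemma 1 to $\sqrt w\,a$ and summing over $j$ gives
$$\ell\le\frac8d\Big(e+\frac\beta2m\Big)+2\|a\|_w .$$
Since $d\ge32\beta$, the term in $m$ can be absorbed, and
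$$m(a)\le\frac{64}d\,e(a)+20\tau\|a\|_w .\tag{C.3}$$

*Step 2: a weighted estimate for the heat flow.* Let $a\in L^2(\mathcal V)$ and $a_s=e^{-sK}a$. Abbreviate $e(s)=e(a_s)$ and $m(s)=m(a_s)$. For $s>0$, (C.1) gives
$$\frac{d}{ds}\|a_s\|_w^2=-2\operatorname{Re}\mathcal E(a_s,wa_s)\le-2e(s)^2+2\beta e(s)m(s).$$
By (C.3) and $d\ge256\beta$, the right side is at most
$$-e(s)^2+800\beta^2\tau^2\|a_s\|_w^2 .$$
We have $800\beta^2\tau^2s_1\le1/2$, so Grönwall's inequality gives $\|a_s\|_w^2\le2\|a\|_w^2$ on $[0,s_1]$. Integrating the differential inequality and using (C.3) again,
$$\|e\|_{L^2(0,s_1)}\le\sqrt2\,\|a\|_w,\qquad \|m\|_{L^2(0,s_1)}\le\frac{84\sqrt2}{d}\|a\|_w .\tag{C.4}$$

*Step 3: the commutator.* For $p,q$ in the form domain,
$$\mathcal E(Fp,q)-\mathcal E(p,Fq)=\sum_j4^j\int D_jF\cdot(\bar p\,D_jq-q\,D_j\bar p).$$
By (C.1), this has modulus at most $\beta\,[m(p)e(q)+e(p)m(q)]$. Differentiating $u\mapsto\langle a_u,Fa_{s-u}\rangle$ therefore gives
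$$|\langle a,[e^{-sK},F]a\rangle|\le2\beta\int_0^se(u)\,m(s-u)\,du .$$
Integrate against $ds/s$ and apply Hilbert's integral inequality:
$$|\langle a,[\Gamma,F]a\rangle|\le2\beta\int_0^{s_1}\!\!\int_0^{s_1}\frac{e(u)\,m(u')}{u+u'}\,du\,du'\le2\pi\beta\,\|e\|_{L^2}\|m\|_{L^2}.$$
By (C.4), this is at most $336\pi\beta\|a\|_w^2/d$. ∎

## D. Hard objective functions

Each family below satisfies $g_{Ov}(Ox)=g_v(x)$ for orthogonal $O$. In particular, its minimum value is independent of $v$. Differentiating a rotation of $v_j$ toward the complement of the frame gives the torque formula
$$D_jg=(v_j\cdot\nabla g)\,x_\perp-y_j\,(\nabla g)_\perp .\tag{D.1}$$

We join pieces with the smoothed maximum
$$\sigma(a,b)=\max_{0\le\theta\le1}\big[\theta a+(1-\theta)b+\tfrac12\theta(1-\theta)\big].$$
It is convex, nondecreasing in each argument, and lies between $\max(a,b)$ and $\max(a,b)+\frac18$. Its gradient is $(\theta,1-\theta)$, where $\theta$ is $\frac12+a-b$ clipped to $[0,1]$.

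### D.1 Lipschitz and smooth objectives

Fix integers $M,k$ with $16\le M\le k\le M^2$. Put $\rho=1/(16\sqrt k)$, $\vartheta=\rho/M$ and $\tau=1$. Define a chain and a wall by
$$P(x)=\max_{\pi\ge0,\ \sum_j\pi_j\le1}\Big[\sum_j\pi_jl_j-\frac{|\pi|^2}{4k}\Big],\qquad l_j=2-\frac jk-\sqrt k\,y_j,$$
$$Q(x)=\max\Big\{u\cdot x-\frac{|u|^2}{2M^2}\ :\ |u|\le M,\ |u\cdot v_j|\le\rho\text{ for all }j\Big\}.$$
Let $g=\sigma(P,Q)$ and $g^*=\min g$.

**Lemma 2.**

1. *The function $g$ is convex, $C^1$ and $M$-Lipschitz. If $k=M$, its gradient is $6M^2$-Lipschitz.*
2. *We have $0\le g^*\le1/4$ and $g(0)\le3$, and some minimizer has norm at most $2$.*
3. *If $g(x)\le g^*+1/5$, then $t_k\ge1/4$.*
4. *For every $j$, $|D_jg|\le64\big((k/M)^2+g\big)\widetilde T_j$.*

*Proof.* (1) The maximizers $\pi$ and $u$ are the Euclidean projections of $2kl$ and $M^2x$ onto their constraint sets. So $\nabla P=-\sqrt k\sum_j\pi_jv_j$ has norm at most $\sqrt k\le M$ and is $2k^2$-Lipschitz. Likewise $\nabla Q=u$ has norm at most $M$ and is $M^2$-Lipschitz. The variation of $\theta$ adds at most $(2M)^2$ to the Lipschitz constant of $\nabla g$.

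(2) Both $P$ and $Q$ are nonnegative, $P(0)\le2$ and $Q(0)=0$. At $x=\frac2{\sqrt k}\sum_jv_j$ we have $P=0$ and $Q\le2\rho\sqrt k=1/8$, so $g^*\le1/4$.

Given any $x$, replace $x_\perp$ by zero and clip each $y_j$ to $[0,2/\sqrt k]$. This does not increase $Q$, which is convex and even in $x_\perp$ and in each $y_j$. It does not increase $P$, which is a nondecreasing function of the numbers $(l_j)_+$. So the minimum is attained in the ball of radius $2$.

(3) Choosing $u=Mx_\perp/r$ shows that
$$Mr\le Q+\tfrac12\le g+\tfrac12 .\tag{D.2}$$
If $g\le g^*+1/5<1/2$, then $r<1/M$. Choosing $\pi_k=1$ gives $1-\sqrt k\,y_k-\frac1{4k}<\frac12$, so $y_k>1/(4\sqrt k)$. Hence $t_k\ge M/(4\sqrt k)\ge1/4$.

(4) Since $D_jg=\theta D_jP+(1-\theta)D_jQ$, we bound the two terms separately.

*The wall.* The optimality conditions give a number $\lambda>0$ such that $u_\perp=x_\perp/\lambda$ and $u\cdot v_j$ is $y_j/\lambda$ clipped to $[-\rho,\rho]$. As $|u|\le M$, we have $\lambda\ge r/M$. By (D.1),
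$$D_jQ=(u\cdot v_j-y_j/\lambda)\,x_\perp .$$
This vanishes if $t_j<\vartheta$. Otherwise its norm is at most $M|y_j|$. By (D.2), $|D_jQ|\le(g+\frac12)T_j$.

*The chain.* Here $|D_jP|=\sqrt k\,\pi_jr$, which matters only if $\theta>0$ and $\pi_j>0$. Assume both. There is $\nu\ge0$ with $\pi_i=2k(l_i-\nu)_+$ for all $i$. Hence $l_j>0$ and
$$l_i\le l_j+\frac1{2k}\quad\text{for all }i.\tag{D.3}$$
It follows that $P\le2+\sqrt k|y_j|$. Since $\theta>0$ means $Q<P+\frac12$, (D.2) gives
$$Mr\le3+\sqrt k\,|y_j| .$$

If $\sqrt k|y_j|>1$, then $t_j\ge M/(4\sqrt k)\ge1/4$. In this case $|D_jP|\le Mr\le4(g+\frac12)T_j$.

Otherwise $r\le4/M$, and $|D_jP|\le4\sqrt k/M$. For $j=1$ this is at most $4T_0$. For $j\ge2$, (D.3) with $i=j-1$ gives $y_{j-1}-y_j\ge\frac12k^{-3/2}$. So some $i\in\{j-1,j\}$ has
$$t_i\ge\frac{M}{16k^{3/2}}\ge\vartheta,$$
where the last step uses $k\le M^2$. Therefore $|D_jP|\le64(k/M)^2T_i$. ∎

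*Proof of the lower bound in Theorem 1, Lipschitz and smooth cases.* Take $k=M=\lfloor N/12\rfloor$ and
$$f_v(x)=5\varepsilon\,g(2x/R).$$
By Lemma 2, $f_v$ is convex and has a minimizer of norm at most $R$. It is $10\varepsilon M/R$-Lipschitz and its gradient is $120\varepsilon M^2/R^2$-Lipschitz, so it belongs to the required class. Every $\varepsilon$-optimal point has $t_k\ge1/4$, because $t_k$ is invariant under scaling of $x$.

Let $F=f_v$ and $w=f_v-f^*+\varepsilon$. Since $1+g\le7(g-g^*+\frac15)$, (C.1) holds with $\beta=448$. Also $32k/\vartheta^2=8192M^4\le N^4\le d$. Theorem 3 gives $\mathcal S=\Omega(kd)=\Omega(dN)$. ∎

*Proof of Theorem 2, parts 2 and 3.* Take $M=\lfloor N/12\rfloor$ and $k=\lfloor M\sqrt{\Delta/(15\varepsilon)}\rfloor$. Then $M\le k\le M^2$, with $k=M$ in part 2.

Let $B=20\Delta/\varepsilon$. Define $\phi$ by $\phi(0)=0$, with $\phi'$ equal to $1$ on $[0,B+1]$, decreasing linearly to $0$ on $[B+1,B+2]$, and zero afterwards. Put
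$$f_v(x)=5\varepsilon\,\phi(g(2x/R)).$$
This function is quasiconvex and $10\varepsilon M/R$-Lipschitz, and $f_v(0)-f^*\le15\varepsilon\le\Delta$. On $\{f_v-f^*<100\Delta\}$ we have $g<B+1$, so $f_v$ is convex there. If $k=M$, its gradient is $140\varepsilon M^2/R^2$-Lipschitz. Thus $f_v$ belongs to the required class, and its $\varepsilon$-optimal points have $t_k\ge1/4$.

Since $\phi'(g)=0$ for $g\ge B+2$, Lemma 2 gives $|D_jf_v|\le6500\,\Delta\,\widetilde T_j$. The assumption on $d$ implies $d\ge8192M^2k^2=32k/\vartheta^2$. Theorem 3 with the constant weight $w=\Delta$ now gives
$$\mathcal C=\Omega(kd/\Delta)=\Omega\big(dN/\sqrt{\varepsilon\Delta}\big).\qquad∎$$

*Proof of Corollary 1.* Use the last family with $G=R=\Delta=1$. On the unit ball $f_v-f^*\le2$, so $f_v$ is convex there. Each phase query adds at most $1$ to $\mathcal C$, which proves the first claim.

After diagonalizing its generator, the qubit rotation is a query with $b=\pm1$ to $F=\arcsin\sqrt p$. On the ball $p\in[\frac14,\frac34]$, and $f_v(0)$ is independent of $v$. Hence $|D_jF|\le|D_jf_v|$. Setting $F=0$ outside the ball, Theorem 3 applies as before. ∎

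### D.2 Strongly convex objectives

*Proof of the lower bound in Theorem 1, strongly convex case.* By rescaling the values, we may assume $\Delta=1$, so that $\varepsilon\le\kappa^{-2}$. By rescaling $x$, it suffices to construct a $\mu$-strongly convex function with a $C_1$-Lipschitz gradient, where $C_1\ge12$ is an absolute constant and $\mu=C_1/\kappa\le1$. Set
$$k=\Big\lfloor\frac{\ln(\mu/(12\varepsilon))}{2\sqrt\mu}\Big\rfloor,\qquad \xi=\frac\varepsilon{20k},\qquad \vartheta=\frac{\xi}{4\sqrt k},\qquad \tau=\varepsilon^{-1/2}.$$
Since $\mu/(12\varepsilon)\ge\varepsilon^{-1/2}$, we have $k=\Theta(\sqrt\kappa\log(1/\varepsilon))$. For large $\kappa$, it follows that $\tau\le2^{k/4}$ and $32k/\vartheta^2=O(k^4/\varepsilon^2)\le\varepsilon^{-4}\le d$.

*The objective.* Put $y_0=1$ and $\zeta(a)=\frac12(|a|-\xi)_+^2$. Define
$$g_1=\frac{1+\mu}2|x|^2+\sum_{j=1}^k\big[\zeta(y_{j-1}-y_j)-\zeta(y_j)\big],\qquad q=6|x|^2-7k,$$
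and let $g=k\,\sigma(g_1/k,\,q/k)$.

Both $\zeta(a)$ and $a^2/2-\zeta(a)$ are convex. So $g_1$ is $\mu$-strongly convex with a $6$-Lipschitz gradient. The function $g$ is also $\mu$-strongly convex, being a maximum of such functions.

Since $0\le g_1\le3|x|^2+1$, we have $g=g_1$ for $|x|^2\le k$ and $g=q$ for $|x|^2\ge3k$. In between, $|\nabla g_1-\nabla q|^2=O(k)$. So $\nabla g$ has an absolute Lipschitz constant, which fixes $C_1$.

*Near-optimal points.* On the ball $|x|\le2\sqrt k$, the function $g_1$ is within $5k\xi=\varepsilon/4$ of the quadratic
$$g_0=\frac\mu2|x|^2+\frac{r^2}2+\frac12\sum_{j=1}^k(y_{j-1}-y_j)^2 .$$
The minimizer of $g_0$ has $r=0$ and
$$y_j^*=\frac{\cosh(\alpha(k+\frac12-j))}{\cosh(\alpha(k+\frac12))},\qquad 2\cosh\alpha=2+\mu .$$
Here $\alpha\le\sqrt\mu$, so $y_k^*\ge e^{-k\sqrt\mu}\ge\sqrt{12\varepsilon/\mu}$.

This minimizer has norm at most $\sqrt k$, which gives $g^*\le\min g_0+\varepsilon/4$. Since $g\ge g_1$, on the ball $|x|\le2\sqrt k$ we obtain
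$$w:=g-g^*+\varepsilon\ge\tfrac12\big(\varepsilon+r^2+\mu(y_k-y_k^*)^2\big).\tag{D.4}$$
Also $0\le g^*\le g(0)\le1/2$, so the initial error is at most $1$.

Outside the ball $g\ge17k$, so every $\varepsilon$-optimal point lies inside it. At such a point, (D.4) gives $r^2\le3\varepsilon$ and $|y_k-y_k^*|\le\sqrt{3\varepsilon/\mu}$. Hence $y_k\ge\sqrt{3\varepsilon/\mu}\ge r$, and $t_k\ge1$.

*The torque.* Outside the ball, $g$ is independent of $v$. Inside it, (D.1) gives
$$|D_jg|\le r\big(|\zeta'(y_{j-1}-y_j)|+|\zeta'(y_j-y_{j+1})|+|\zeta'(y_j)|\big),$$
where the middle term is absent for $j=k$.

We have $|\zeta'(a)|\le|a|\mathbf 1\{|a|>\xi\}$. For $i\ge1$, the inequality $|y_i|\ge\xi/2$ implies $t_i\ge\vartheta$, and hence $|y_i|=rT_i$. Therefore
$$|\zeta'(y_j)|\le rT_j,\qquad |\zeta'(y_0-y_1)|\le2+2rT_1,$$
$$|\zeta'(y_{j-1}-y_j)|\le2r(T_{j-1}+T_j)\quad(j\ge2).$$
By (D.4), $r^2\le2w$ and $2r\le(r^2+\varepsilon)/\sqrt\varepsilon\le2wT_0$. Combining these bounds gives $|D_jg|\le10\,w\,\widetilde T_j$.

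Thus (C.1) holds with $F=g$ and $\beta=10$. Theorem 3 gives
$$\mathcal S=\Omega(kd)=\Omega\big(d\sqrt\kappa\,\log(\Delta/\varepsilon)\big).\qquad∎$$
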